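# Exponential Regret for Thompson Sampling with a Hierarchical Beta Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling with independent $\mathrm{Beta}(1,1)$ priors attains the Lai–Robbins bound up to an additive term linear in the number of arms $N$, and has worst-case regret $O(\sqrt{NT\ln T})$. Agrawal and Goyal proved both bounds by one argument, and remarked that it extends to other distributions. We show that both bounds fail for the standard hierarchical prior, in which the two parameters of the Beta distribution are shared by the arms and learned from the data. For the usual hyperpriors, there are Bernoulli bandits with constant gaps on which the regret is $\Omega(T)$ up to $T=\exp(cN^{1/3})$, and $T^{1-o(1)}$ whenever $\ln T=o(N)$. The same holds for empirical Bayes, and for priors arbitrarily close to the uniform prior in total variation. For power-law hyperpriors we prove a matching upper bound: the Lai–Robbins constant survives, and the best possible additive term is $e^{\Theta(N)}$.

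## 1 Introduction

In the multi-armed bandit problem, a learner chooses repeatedly among $N$ options of unknown quality. Often the options are of one kind, such as related treatments or variants of an advertisement. It is then tempting to learn from all of them what a typical option looks like, and to use this when judging an option that has rarely been tried.

Thompson Sampling (TS) [16] offers a direct way to do so. It plays each arm with the posterior probability that the arm is best, so one only has to choose a prior that links the arms. For binary rewards, the textbook choice draws all the means from a common $\mathrm{Beta}(a,b)$ distribution and puts a diffuse hyperprior on $(a,b)$ [8, Section 5.3]. One can also fit $(a,b)$ to the data. Dimmery, Bakshy and Sekhon [6] report that a version of this reduces the regret of TS in simulations based on industrial experiments. The theory of such methods has concentrated on regret averaged over the prior, where sharing information is beneficial [3, 19].

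For independent uniform priors, there are guarantees on every instance. Logarithmic regret was proved in [1], and Kaufmann, Korda and Munos [11] matched the lower bound of Lai and Robbins [12]. Agrawal and Goyal [2] then proved the two bounds

$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)\sum_{i=2}^N\frac{\Delta_i\ln T}{d(\mu_i,\mu_1)}+O\Big(\frac N{\epsilon^2}\Big),\qquad \mathbb E[\mathcal R(T)]=O(\sqrt{NT\ln T}).\tag{1}$$

Their central lemma charges plays of a suboptimal arm to plays of the optimal arm. Its proof uses nothing about the Beta distribution, but it does use the independence of the posterior samples.

In this paper, we ask whether (1) extends to the hierarchical prior, under which the samples are independent Beta variables conditionally on just two shared parameters. We show that it does not, and that the loss is exponential in $N$. A large number of poor arms teaches the algorithm that good arms are extremely rare. Once it has found one good arm, it stops looking for a better one.

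### 1.1 The multi-armed bandit problem

There are $N\ge3$ arms, and arm $i$ gives independent Bernoulli rewards with unknown mean $\mu_i$. Throughout, we fix $0<\mu_2<\mu_1<1$ and let $\mu_3,\dots,\mu_N$ range over $[0,\mu_2]$. Every gap $\Delta_i=\mu_1-\mu_i$ with $i\ge 2$ is therefore at least the constant $\Delta_2$.

Let $i(t)$ be the arm played at step $t$. Let $S_i(t)$, $F_i(t)$ and $k_i(t)=S_i(t)+F_i(t)$ count the successes, failures and plays of arm $i$ before step $t$. We omit $t$ when it is clear. The expected regret is

$$\mathbb E[\mathcal R(T)]=\sum_i\Delta_i\,\mathbb E[k_i(T+1)].$$

We write $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$.

### 1.2 Hierarchical Thompson Sampling

For $\lambda=(a,b)\in(0,\infty)^2$, let $g_\lambda$ be the $\mathrm{Beta}(a,b)$ density, and let

$$m_\lambda(s,f)=\int_0^1\theta^s(1-\theta)^fg_\lambda(\theta)\,d\theta=\frac{B(a+s,b+f)}{B(a,b)}.$$

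A *hyperprior* is a probability distribution $\Lambda$ on $(0,\infty)^2$. The associated prior draws $\lambda$ from $\Lambda$ and then draws the $N$ means independently from $g_\lambda$. Exact Thompson Sampling for this prior is as follows.

> **Algorithm 1: Hierarchical Thompson Sampling.** At each step $t=1,2,\dots$:
>
> 1. Draw $\lambda=(a,b)$ from $\Lambda_t(d\lambda)\propto\prod_i m_\lambda(S_i,F_i)\,\Lambda(d\lambda)$.
> 2. Draw $\theta_i\sim\mathrm{Beta}(a+S_i,b+F_i)$ independently for $i=1,\dots,N$.
> 3. Play the arm with the largest $\theta_i$ and update its counts.

The algorithm of [2] is the case $\Lambda=\delta_{(1,1)}$.

### 1.3 Our results

The lower bound depends on the hyperprior only through

$$\psi(K)=K+\ln\frac1{\Lambda([1,2]\times[K,2K])}.$$

We have $\psi(K)=O(K)$ for independent Gamma, log-normal or half-Cauchy hyperpriors on $a$ and $b$. The same is true if $a/(a+b)$ is uniform and $a+b$ is an independent Gamma or Pareto variable.

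**Theorem 1 (Lower bound).** *There are $c,C>0$, depending only on $\mu_1,\mu_2$, with the following property. Let $\Lambda$ be any hyperprior, and suppose that $T\ge N$, $K\ge C\ln T$ and $\psi(K)\le cN$. Then for some $\mu_3,\dots,\mu_N\le\mu_2$, Algorithm 1 has*

$$\mathbb E[\mathcal R(T)]\ge cT\exp\Big(-CK\sqrt{\psi(K)/N}\Big).$$

*In particular, suppose $\psi(K)=O(K)$, and allow $c,C$ to depend also on $\Lambda$. Then for all $N\le T\le e^{cN}$ there is such an instance with*

$$\mathbb E[\mathcal R(T)]\ge cT\exp\Big(-C(\ln T)^{3/2}/\sqrt N\Big).\tag{2}$$

**Theorem 2 (Empirical Bayes).** *Replace step 1 of Algorithm 1 by taking a maximizer of $\prod_i m_\lambda(S_i,F_i)$ over $[1/A,A]^2$, where $N\le A\le e^T$. For all $N\le T\le e^{cN}$, the bound (2) holds for some $\mu_3,\dots,\mu_N\le\mu_2$. The constants depend only on $\mu_1,\mu_2$.*

The right side of (2) is $\Omega(T)$ when $\ln T=O(N^{1/3})$, and $T^{1-o(1)}$ when $\ln T=o(N)$. The next theorem shows that the latter range has the right order.

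**Theorem 3 (Matching upper bound).** *Let $\Lambda$ be supported on $[1,\infty)^2$, with a density there that lies between two positive multiples of $(a+b)^{-\gamma}$, where $\gamma>2$. For each $\epsilon>0$ there is $C=C(\mu_1,\mu_2,\epsilon,\Lambda)$ such that, for all $N$, $T$ and $\mu_3,\dots,\mu_N\le\mu_2$, Algorithm 1 has*

$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)\sum_{i=2}^N\frac{\Delta_i\ln T}{d(\mu_i,\mu_1)}+C^N.$$

An example is the density $(a+b)^{-5/2}$ of [8], made proper by restricting it to $a,b\ge1$. All these hyperpriors have $\psi(K)=O(K)$. At $T=\lfloor e^{c'N}\rfloor$ with $c'$ small, (2) gives regret at least $c\sqrt T$, while the sum in Theorem 3 is $O(N^2)$. Hence **the best additive term in Theorem 3 is $e^{\Theta(N)}$.**

Mixing with the uniform prior does not help. Replacing $\Lambda$ by $(1-\eta)\delta_{(1,1)}+\eta\Lambda$ increases $\psi$ by at most $\ln(1/\eta)$. So (2) holds even for a prior within total variation distance $\eta=T^{-100}$ of the prior of [2]. Mixing *separately for each arm* does help.

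**Theorem 4 (A sufficient condition).** *Take any prior on $[0,1]^N$ under which the conditional law of each mean, given the other means, is at least $\eta$ times Lebesgue measure. Then Thompson Sampling has*

$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)\sum_{i=2}^N\frac{\Delta_i\ln T}{d(\mu_i,\mu_1)}+\frac{C(\mu_1,\mu_2,\epsilon)\,N}\eta.$$

This covers the hierarchical prior with $g_\lambda$ replaced by $(1-\eta)g_\lambda+\eta$, a device similar to one used in clinical trials [14]. With $\eta=1$, it shows that ordinary TS has regret $O(N\ln T)$ uniformly over the instances of Theorem 1.

We now compare these results with earlier work. Averaged over its own prior, any version of TS has regret at most $14\sqrt{NT}$ [5], so a Bayesian analysis cannot detect this failure. Gopalan, Mannor and Mansour [9] prove logarithmic frequentist bounds for dependent priors with finite support, with a prior-dependent additive term. Liu and Li [13] show that TS can do badly when the prior puts little mass on the true model.

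The closest lower bounds are exponential in the dimension of a structured problem. They are due to Wang and Chen [17] and Zhang and Combes [18] for combinatorial semi-bandits, and to Hamidi and Bayati [10] for linear bandits. As in those papers, our regret comes from a long period in which the optimal action is not played. Here, however, the problem is the ordinary $N$-armed bandit, and one diffuse hyperprior serves for all $N$ and $T$. The overconfidence is learned from the data, and we must show that it is learned before the best arm is found. That shrinkage harms the *estimation* of outlying means is classical [7]. We know of no earlier superpolynomial regret lower bound for Algorithm 1 or its empirical Bayes version.

We have not optimized constants. For the hyperpriors of Theorem 3, the largest horizon with regret $\Omega(T)$ lies between $\exp(cN^{1/3})$ and $\exp(CN)$, and we do not determine it more precisely.

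## 2 Proofs

**Proof outline.** For the lower bound, we draw the means of arms $3,\dots,N$ from a distribution like $\mathrm{Beta}(1,K)$, and suppose that arm 1 begins with $n$ failures. We then reverse the comparison in [2], and bound the probability of playing the optimal arm by that of playing a suboptimal arm (Lemma 1). At first, arm 1 is no more likely to be played than any arm with fewer than $n$ plays. After many arms have $n$ plays, their rewards confine $\lambda$ to a region where the prior has a thin upper tail (Lemmas 2–4). From then on, the odds of arm 1 against arm 2 decay geometrically with the plays of arm 2.

For the upper bound, we recover the comparison of [2] at the cost of a factor $C^N$ (Lemma 5). The reason is that two outlying means cost little more than one, once $a$ and $b$ are scaled down by a constant factor.

The letters $c,C$ denote positive constants that may change from line to line. For Theorems 1 and 2 they depend only on $\mu_1,\mu_2$.

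**Definition 1 (Parameters).** Write $\psi=\psi(K)$, and set

$$H=[1,2]\times[K,2K],\qquad G=\{(a,b):a\le4,\ b\ge K/5\},\qquad\zeta=\tfrac12\min(\mu_2,1-\mu_2),$$

$$r=\big\lceil C_*K\sqrt{\psi/N}\,\big\rceil,\qquad n=2r,\qquad\omega=r/K.$$

The constant $C_*$ is fixed in the proof of Theorem 1, and the constants in the hypotheses of that theorem are chosen after it. We may therefore assume that $K$, $N$ and $K/\ln T$ exceed any required constants, that $\omega\le1/100$, and that $n\le K\le T/2$. Note that $N\omega^2\ge C_*^2\psi$.

**Definition 2 (Clocks).** Let $p_i(\lambda)$ be the probability of playing arm $i$, given the history and $\lambda$. Let $p_i=\int p_i(\lambda)\,\Lambda_t(d\lambda)$.

We realize the algorithm in continuous time, as is customary for urn processes [4]. Draw all reward sequences in advance, together with independent unit exponential variables $\xi_{i,k}$. Arm $i$ has a clock that runs at the current speed $p_i$. The arm is played for the $k$th time when its clock reaches $\xi_{i,1}+\dots+\xi_{i,k}$. By memorylessness, the next arm played is $i$ with probability $p_i$, and the times between plays are independent unit exponentials.

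**Definition 3 (Random instance).** Under $Q_\lambda$, the means $\mu_3,\dots,\mu_N$ are drawn independently from $g_\lambda$, and the algorithm is then run. Set

$$Q=\frac1{\Lambda(H)}\int_HQ_\lambda\,\Lambda(d\lambda),\qquad\Phi_t(\lambda)=\prod_{i\ge3}m_\lambda(S_i(t),F_i(t)),\qquad Z_t=\frac{\int_{G^c}\Phi_t\,d\Lambda}{\int_H\Phi_t\,d\Lambda}.$$

**Definition 4 (A test).** Let $J=\{i\ge3:\xi_{i,1}+\dots+\xi_{i,n}\le2n\}$. This set is independent of the means and the reward sequences. Split the first $n$ rewards of each arm into two blocks of length $r$. Let $\hat u$ be the fraction of arms in $J$ with a success in the first block, and let $\hat v$ be the fraction with a success in each block. Define the event

$$\mathcal A=\{|J|\ge N/4,\quad\hat u\ge0.4\,\omega,\quad1.3\,\hat u^2\le\hat v\le4\omega\hat u\}.$$

Lemmas 1–4 hold if $\Lambda_t$ is any distribution determined by the history. We use this for Theorem 2.

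**Lemma 1.** *Suppose that $(S_1,F_1)=(0,n)$.*

*(a) If $F_i\le n$, then $p_1(\lambda)\le p_i(\lambda)$ for every $\lambda$.*

*(b) If $S_2\ge\zeta k_2$ and $\lambda\in G$, then $p_1(\lambda)\le C_0e^{-c_0k_2}p_2(\lambda)+C_0e^{-c_0K}$, where $c_0,C_0>0$ depend only on $\zeta$.*

*Proof.* Fix $\lambda$ and $i\ne1$. Condition on all samples except $\theta_1$ and $\theta_i$, and let $w$ be their maximum. The ratio of the density of $\theta_i$ to that of $\theta_1$ is proportional to $x^{S_i}(1-x)^{F_i-n}$. Suppose this ratio is nondecreasing on $(0,\bar x)$. Then exchanging the two samples on $\{\theta_i<\theta_1<\bar x\}$ does not decrease their joint density, so

$$\Pr\big(\max(\theta_i,w)<\theta_1<\bar x\big)\le\Pr\big(\theta_i>\max(\theta_1,w)\big).\tag{3}$$

If $F_i\le n$ we may take $\bar x=1$, which proves (a).

For (b), take $i=2$, and write $s=S_2$ and $k=k_2$. Since $s\ge\zeta k$, we may take $\bar x=\zeta$. Let $P_1$ and $P_2$ be the left and right sides of (3). We claim that

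$$P_1\le C(e^{-ck}+e^{-cK})P_2.\tag{4}$$

For $k=0$ this follows from (3). Otherwise $s\ge1$. Put $q=s/(2(k+b))$, so that $qb\ge\zeta\min(k,b)/4$. By Fact 2 in Appendix A,

$$e_1:=\Pr(\theta_1>q)\le8e^{-qb/2},\qquad e_2:=\Pr(\theta_2\le q)\le(\sqrt e/2)^s.$$

It is therefore enough to show that $P_1\le2(e_1+e_2)P_2$. If $e_1+e_2\ge1/2$, this again follows from (3). Otherwise $(1-e_1)(1-e_2)\ge1/2$, and there are three cases.

- If $w\ge\zeta$, then $P_1=0$.
- If $w\le q$, then $P_1\le e_1+e_2$ and $P_2\ge(1-e_1)(1-e_2)$.
- If $q<w<\zeta$, the monotone density ratio gives
$$\Pr(\theta_1>w\mid q<\theta_1<\zeta)\le\Pr(\theta_2>w\mid q<\theta_2<\zeta)\le\Pr(\theta_2>w\mid\theta_2>q).$$
Hence $P_1\le e_1\Pr(\theta_2>w)/(1-e_2)$, while $P_2\ge(1-e_1)\Pr(\theta_2>w)$.

This proves (4). Fact 2 also gives $\Pr(\theta_1\ge\zeta)\le8e^{-\zeta K/10}$. Adding this term and averaging over $w$ proves (b). ∎

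**Lemma 2.** *For $\lambda\in H$ we have $Q_\lambda(\mathcal A)\ge3/4$. For $\lambda\notin G$ we have $Q_\lambda(\mathcal A)\le4e^{-c_1N\omega^2}$, where $c_1>0$ is an absolute constant.*

*Proof.* The ratio $\hat v/\hat u^2$ bounds $a$ from above, and $\hat v/\hat u$ bounds $b$ from below. The calculation is in Appendix B. ∎

**Lemma 3.** *Let $k=s+f\le T$ and $f+1\ge\zeta k$. There is $C_1=C_1(\zeta)$ such that, for all $\lambda$ and all $\lambda'\in H$,*

$$m_\lambda(0,n)\,m_\lambda(s,f)\le e^{C_1K}\,m_{\lambda'}(0,n)\,m_{\lambda'}(s,f).$$

*Proof.* The left side is at most $\binom ks^{-1}$. The mean of $g_{\lambda'}$ is at most $2/K$, so $m_{\lambda'}(0,n)\ge1-2n/K\ge1/2$. Since $B(a,b)\le1$ for $a,b\ge1$, we have $g_{\lambda'}(\theta)\ge\theta(1-\theta)^{2K}$. Jensen's inequality under $\mathrm{Beta}(s+2,f+1)$ then gives

$$m_{\lambda'}(s,f)\ge B(s+2,f+1)\Big(\frac{f+1}{k+3}\Big)^{2K}\ge\binom ks^{-1}\frac{(3+1/\zeta)^{-2K}}{(k+1)(k+2)}.$$

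The lemma follows because $k\le T\le e^K$. ∎

Call step $t$ *late* if $k_i(t)\ge n$ for every $i\in J$, and *early* otherwise.

**Lemma 4.** *Let $\mathcal B$ be the event that $\mathcal A$ holds and $Z_t\ge e^{-(C_1+1)K}$ at some late step $t\le T$. Then*

$$Q(\mathcal B)\le4\exp\big((C_1+1-c_1C_*^2)\psi\big).$$

*Proof.* We use the testing argument of Schwartz [15] at a stopping time. Let $\mathcal B_t\subseteq\mathcal B$ be the event that $t$ is the first such step. It is determined by the variables $\xi_{i,k}$ and the rewards observed before step $t$, because at a late step all rewards used by $\mathcal A$ have been observed.

Given the $\xi_{i,k}$, each arm played is a function of the earlier rewards. So the conditional $Q_\lambda$-probability of the first $t-1$ observed rewards is $\Phi_t(\lambda)$ times a factor that does not depend on $\lambda$. It follows that

$$e^{-(C_1+1)K}\int_HQ_\lambda(\mathcal B_t)\,d\Lambda\le\int_{G^c}Q_\lambda(\mathcal B_t)\,d\Lambda.$$

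The events $\mathcal B_t$ are disjoint subsets of $\mathcal A$. Summing over $t$ and applying Lemma 2 gives

$$Q(\mathcal B)\le4e^{(C_1+1)K-c_1N\omega^2}/\Lambda(H).$$

Now use $N\omega^2\ge C_*^2\psi$ and the definition of $\psi$. ∎

**Proof of Theorem 1.** Let $D=2C_0/(1-e^{-c_0})$. Consider the following three events, which are independent under $Q$.

- $\mathcal E_1$: the first $n$ rewards of arm 1 are failures, and $\xi_{1,n+1}>2n+D+1$.
- $\mathcal E_2$: for every $k$, the first $k$ rewards of arm 2 include at least $\zeta k$ successes and at least $\zeta k-1$ failures; and $\sum_{k\ge0}C_0e^{-c_0k}\xi_{2,k+1}\le D$.
- $\mathcal E_3$: $\mathcal A$ holds, and $\mu_i\le\mu_2$ for all $i\ge3$.

*Probabilities of the events.* We have $Q(\mathcal E_1)=(1-\mu_1)^ne^{-2n-D-1}$.

The condition on the clocks in $\mathcal E_2$ has probability at least $1/2$, by Markov's inequality. For the condition on the rewards, the strong law gives a constant $L$ such that, with positive probability, both counts are at least $\zeta k-L$ for all $k$. Since $\zeta\le1/4$, the condition holds if such a sequence is preceded by $4L$ alternating rewards $1,0,1,0,\dots$. Thus $Q(\mathcal E_2)\ge c$.

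By Lemma 2 and Fact 2, $Q(\mathcal E_3)\ge3/4-8Ne^{-\mu_2K/2}\ge1/2$. Therefore

$$Q(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\ge c_2e^{-C_2n},$$

where $c_2,C_2$ depend only on $\mu_1,\mu_2$.

Choose $C_*$ so that $c_1C_*^2\ge C_1+C_2+2$. Then $Q(\mathcal B)\le4e^{-(C_2+1)K}$. Let $\tau$ be the time of the $T$th play. It is a sum of $T$ unit exponentials, so $Q(\tau>TK^2)\le2^Te^{-TK^2/2}\le e^{-K^2/4}$. Since $n\le K$ and $K$ is large, the event

$$\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\mathcal B^c\cap\{\tau\le TK^2\}$$

has probability at least $\frac12c_2e^{-C_2n}$.

*On $\mathcal E$, arm 1 is played at most $n$ times.* We bound how far its clock advances, up to time $\tau$, while its counts are $(0,n)$.

Consider first the waiting periods for early steps. Some one arm $i\in J$ has fewer than $n$ plays throughout these periods, so its clock reads at most $2n$. By Lemma 1(a), that clock runs at least as fast as the clock of arm 1. These periods therefore contribute at most $2n$.

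At a late step, Lemma 3 and the failure of $\mathcal B$ give

$$\Lambda_t(G^c)\le\frac{\Lambda_t(G^c)}{\Lambda_t(H)}\le e^{C_1K}Z_t\le e^{-K}.\tag{5}$$

By Lemma 1(b),

$$p_1\le C_0e^{-c_0k_2}p_2+C_0e^{-c_0K}+e^{-K}.$$

While $k_2=k$, the clock of arm 2 advances by at most $\xi_{2,k+1}$. So the waiting periods for late steps contribute at most

$$\sum_{k\ge0}C_0e^{-c_0k}\xi_{2,k+1}+(C_0e^{-c_0K}+e^{-K})\,TK^2\le D+1.$$

The total is at most $2n+D+1<\xi_{1,n+1}$. Hence arm 1 does not receive an $(n+1)$st play in the first $T$ steps.

*Conclusion.* By averaging, there are fixed $\mu_3,\dots,\mu_N\le\mu_2$ for which the conditional probability of $\mathcal E$ is at least $\frac12c_2e^{-C_2n}$. On this instance,

$$\mathbb E[\mathcal R(T)]\ge\tfrac12c_2e^{-C_2n}\,\Delta_2(T-n).$$

The first assertion follows from $n\le T/2$ and $n\le2C_*K\sqrt{\psi/N}+2$. Taking $K=C\ln T$ gives (2). ∎

**Proof of Theorem 2.** Take $K=C\ln T$. We construct an auxiliary $\Lambda$, which is used only in the analysis. Divide the square $[-T,T]^2$ of values of $(\ln a,\ln b)$ into $4T^4$ cells of side $1/T$. From each cell that meets $G^c$, choose one point of $G^c$. Let $\Lambda$ be uniform on these points together with $\lambda_0=(1,K)$. Then $\psi(K)\le K+\ln(4T^4+1)\le2K$.

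The function $\Phi_t$ is a product of at most $T$ factors of the form $(a+s)/(a+b+s+f)$ or $(b+f)/(a+b+s+f)$. Within a cell, each varies by a factor of at most $e^{2/T}$, so $\Phi_t$ varies by a factor of at most $e^2$.

The preceding proof used the formula for $\Lambda_t$ only in (5). Consider a step at which (5) was used, and let $\hat\lambda$ be the maximizer. The point $\lambda_0$ is feasible, since $K\le N\le A$. Lemma 3 therefore gives $\Phi_t(\hat\lambda)\ge e^{-C_1K}\Phi_t(\lambda_0)$. If $\hat\lambda\notin G$, then $Z_t\ge e^{-2-C_1K}$, which is impossible on $\mathcal E$. So $\Lambda_t=\delta_{\hat\lambda}$ gives no mass to $G^c$, and the rest of the proof applies unchanged. ∎

We turn to the upper bounds. Constants may now depend also on $\epsilon$, and for Theorem 3 on $\Lambda$. The use of thresholds, and the division of plays into three types, follow [2].

**Definition 5 (Thresholds).** Put $x_i=\mu_i+\delta$, $y=\mu_1-2\delta$ and $z=\mu_1-\delta$. By uniform continuity, we can choose $\delta=\delta(\mu_1,\mu_2,\epsilon)>0$ so that

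$$x_i<y\quad\text{and}\quad d(x_i,y)\ge d(\mu_i,\mu_1)/(1+\epsilon)\qquad\text{for all }\mu_i\in[0,\mu_2].$$

Let $\hat\mu_i=S_i/k_i$, with $\hat\mu_i=1$ if $k_i=0$. A play of an arm $i\ne1$ has *type I* if $\hat\mu_i>x_i$. Otherwise it has *type II* if $\theta_i>y$, and *type III* if $\theta_i\le y$.

**Definition 6.** Let $\mathcal F_{t-1}$ be the history before step $t$, and let $U_t=\sum_{i\ge2}k_i(t)$. Let $L_i(\theta)=\theta^{S_i}(1-\theta)^{F_i}$, with maximum $L_i^*$, so that $L_i(\theta)=L_i^*e^{-k_id(\hat\mu_i,\theta)}$. Let $s_j$ be the number of successes among the first $j$ rewards of arm 1. Set $X_j=e^{jd(s_j/j,z)}$ if $s_j<zj$, and $X_j=0$ otherwise.

Since $L_1$ is unimodal,

$$L_1(\theta)\le\max(1,X_{k_1})\,L_1(\theta')\qquad\text{for }\theta\le\theta'\le z.\tag{6}$$

Also $\Pr(s_j=s)\le e^{-jd(s/j,\mu_1)}$, and $d(p,\mu_1)-d(p,z)\ge d(z,\mu_1)$ for $p\le z$. Hence

$$\sum_j\mathbb E[X_j]\le\sum_j(j+1)e^{-jd(z,\mu_1)}\le C.\tag{7}$$

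**Lemma 5.** *Under the hypothesis of Theorem 3,*

$$\Pr(\text{step }t\text{ has type III}\mid\mathcal F_{t-1})\le C^N\max(1,X_{k_1})\Pr(i(t)=1\mid\mathcal F_{t-1}).$$

*Proof.* The proof rescales $\lambda$, and is given in Appendix C. ∎

**Lemma 6.** *Under the hypothesis of Theorem 3, there is a random variable $Y$ with $\mathbb E[Y]\le C$ such that the following hold at every step.*

*(a) If $\hat\mu_1\ge z$, then $\Pr(\theta_1\le y\mid\mathcal F_{t-1})\le C(U_t+3)^{2N}(k_1+3)^2e^{-k_1d(z,y)}$.*

*(b) If $i\ne1$ and $\hat\mu_i\le x_i$, then $\Pr(\theta_i>y\mid\mathcal F_{t-1})\le CY(U_t+3)^{2N}e^{-k_id(x_i,y)}$.*

*Proof.* Both parts follow from a lower bound on the normalizing constant of the posterior. See Appendix D. ∎

**Proof of Theorem 3.** Let $W=\ln(U_{T+1}+3)\ge1$.

*Type I.* By Hoeffding's inequality, each arm has at most $\sum_{k\ge0}e^{-2\delta^2k}\le C$ such plays in expectation.

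*Type II.* Arm $i$ has at most $1+(\ln T+2NW)/d(x_i,y)$ plays at steps with

$$k_i\,d(x_i,y)<\ln T+2N\ln(U_t+3).$$

At any other step, Lemma 6(b) bounds the conditional probability of a type II play of arm $i$ by $CY/T$. Those steps contribute at most $C$ in expectation.

*Type III.* Call step $t$ *settled* if $\hat\mu_1\ge z$ and $k_1d(z,y)\ge(4N+4)\ln(U_t+3)$. A type III play requires $\theta_1\le y$. By Lemma 6(a), at a settled step this has conditional probability at most

$$C(k_1+3)^2e^{-k_1d(z,y)/2}(U_t+3)^{-2}.$$

The pair $(k_1(t),U_t)$ never repeats, so these bounds sum to at most $C$.

At unsettled steps we apply Lemma 5. Each value of $k_1$ occurs at no more than one play of arm 1. At an unsettled step, either $X_{k_1}\ge1$, or $X_{k_1}=0$ and $k_1\le CNW$. So the expected number of type III plays at these steps is at most

$$C^N\Big(\sum_j\mathbb E[X_j]+1+CN\,\mathbb E[W]\Big).$$

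Adding the three types and using (7), we obtain

$$\mathbb E[\mathcal R(T)]\le(1+\epsilon)\sum_{i\ge2}\frac{\Delta_i\ln T}{d(\mu_i,\mu_1)}+C^N\,\mathbb E[W].$$

By Jensen's inequality, $\mathbb E[W]\le\ln(3+\mathbb E[\mathcal R(T)]/\Delta_2)$. Apply $\ln x\le x/M+\ln M$ with $M=C^N/(\epsilon\Delta_2)$. This gives $C^N\mathbb E[W]\le\epsilon\,\mathbb E[\mathcal R(T)]+(C')^N$. Rearranging and rescaling $\epsilon$ completes the proof. ∎

**Proof of Theorem 4.** Type I plays are bounded as before. Given the history and the other samples, the law of $\theta_i$ is its conditional prior reweighted by $L_i$. The normalizing constant is at least $\eta\int_0^1L_i\ge\eta L_i^*/(k_i+1)$, by Fact 3. So a type II play of arm $i$ has conditional probability at most

$$\eta^{-1}(k_i+1)e^{-k_id(x_i,y)}\le C\eta^{-1}e^{-k_id(x_i,y)/(1+\epsilon)}.$$

The expected number of these plays is thus at most $(1+\epsilon)\ln T/d(x_i,y)+C/\eta$.

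For type III, condition on the samples of the suboptimal arms. We may assume that they are all at most $y$. Then a type III play requires $\theta_1\le y$, while $\theta_1>y$ forces a play of arm 1. With $y'=(y+z)/2$, the ratio of these two probabilities is at most

$$\frac{\sup_{\theta\le y}L_1(\theta)}{\eta\int_{y'}^zL_1}\le\frac C\eta\Big(X_{k_1}+e^{-k_1d(y',y)}\Big).$$

For $\hat\mu_1<z$ this follows from (6). For $\hat\mu_1\ge z$, it holds because $L_1$ is nondecreasing on $[0,z]$ and $L_1(y)/L_1(y')\le e^{-k_1d(y',y)}$. Summing over the plays of arm 1 and using (7) bounds the expected number of type III plays by $C/\eta$. Rescaling $\epsilon$ proves the theorem. ∎

## A Standard facts used in the proofs

**Fact 1.** *Let $\hat p$ be the average of $M$ independent Bernoulli$(p)$ variables. There is an absolute $c>0$ such that, for every $w>0$,*

$$\Pr\big(|\hat p-p|>p/100\ \text{ and }\ \max(p,\hat p)\ge w\big)\le2e^{-cMw}.$$

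For $p\ge w/2$ this is the multiplicative Chernoff bound. For $p<w/2$ it follows from the Chernoff bound $\Pr(\hat p\ge w)\le e^{-Mw/6}$.

**Fact 2.** *Let $\theta\sim\mathrm{Beta}(a,b)$ and $0<q<1$. If $a\le4$ and $b\ge1$, then $\Pr(\theta>q)\le8e^{-qb/2}$. If $s\le a$ is a positive integer, then $\Pr(\theta\le q)\le2^{-s}e^{q(s+b)}$.*

The Beta distribution is stochastically increasing in $a$ and decreasing in $b$, and for integer parameters it is the law of a uniform order statistic. So the two probabilities are at most $\Pr(\mathrm{Bin}(\lfloor b\rfloor+3,q)\le3)$ and $\Pr(\mathrm{Bin}(s+\lceil b\rceil-1,q)\ge s)$. Apply Markov's inequality to $2^{-\mathrm{Bin}}$ and $2^{\mathrm{Bin}}$, respectively.

**Fact 3.** *Let $L(\theta)=\theta^s(1-\theta)^f$ have maximum $L^*$, and let $k=s+f$. Then*

$$\int_0^1L\ge\frac{L^*}{k+1},\qquad\int_0^1\theta(1-\theta)L=\frac{(s+1)(f+1)}{(k+2)(k+3)}\int_0^1L\ge\frac{L^*}{(k+3)^2}.$$

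These follow from the Beta integral, together with $L^*\le\binom ks^{-1}$ and $(s+1)(f+1)\ge k+1$.

**Fact 4.** *For $0\le p\le x<1$ with $x>0$, we have $\frac{(x-p)^2}{2x}\le d(p,x)\le\frac{(x-p)^2}{x(1-x)}$.*

The lower bound follows from $d(p,x)=\int_p^x\frac{w-p}{w(1-w)}\,dw$. The upper bound is the comparison of relative entropy with $\chi^2$ divergence.

## B Proof of Lemma 2

Let $\theta\sim\mathrm{Beta}(a,b)$ have mean $\bar\theta$, and let $\varphi(\theta)=1-(1-\theta)^r$. Given $J$, each of $\hat u$ and $\hat v$ is an average of $|J|$ independent Bernoulli variables. Their means are $u=\mathbb E[\varphi(\theta)]$ and $v=\mathbb E[\varphi(\theta)^2]$. Call the estimates *accurate* if $|\hat u-u|\le u/100$ and $|\hat v-v|\le v/100$.

**For $\lambda\in H$.** We have $r\theta(1-r\theta/2)\le\varphi\le r\theta$ and $\varphi^2\ge r^2\theta^2(1-r\theta)$. Since $K\ge100$, the Beta moments satisfy

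$$\bar\theta\ge\frac1{2.01K},\qquad\frac{\mathbb E\theta^2}{\bar\theta}\le\frac3K,\qquad\frac{\mathbb E\theta^3}{\mathbb E\theta^2}\le\frac4K,\qquad\frac{\mathbb E\theta^2}{\bar\theta^2}\ge\frac32\cdot\frac{100}{101}.$$

With $\omega\le1/100$, these give

$$u\ge0.985\,r\bar\theta\ge0.49\,\omega,\qquad v\le3\omega\,r\bar\theta\le3.05\,\omega u,\qquad v\ge0.96\,r^2\,\mathbb E\theta^2\ge1.42\,u^2.$$

So $\mathcal A$ holds whenever $|J|\ge N/4$ and the estimates are accurate.

By Markov's inequality, each arm $i\ge3$ lies in $J$ with probability at least $1/2$, and these events are independent. Hence $\Pr(|J|<N/4)\le1/8$ for large $N$. Both $u$ and $v$ are at least $\omega^2/5$. By Fact 1, given $|J|\ge N/4$, the estimates are inaccurate with probability at most $4e^{-c_1N\omega^2}\le1/8$. This proves the first assertion.

**For $\lambda\notin G$.** We first show that every $\lambda$ satisfies

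$$\frac v{u^2}\le1+\frac1a,\qquad\frac vu\ge\frac r{b+2r}.\tag{8}$$

The ratio $\varphi(\theta)/\theta$ is nonincreasing. So the mean-zero function $h_-=\varphi/u-\theta/\bar\theta$ is nonnegative to the left of some point $\theta_0$ and nonpositive to its right. The function $h_+=\varphi/u+\theta/\bar\theta$ is increasing. Hence

$$\frac v{u^2}-\frac{\mathbb E\theta^2}{\bar\theta^2}=\mathbb E\big[h_-(\theta)\,(h_+(\theta)-h_+(\theta_0))\big]\le0.$$

Since $\mathbb E\theta^2/\bar\theta^2\le1+1/a$, the first inequality follows.

Next, $v/u$ is the probability of a success in the second block, given a success in the first. If the first success occurs at position $j\le r$, the conditional law of the mean is $\mathrm{Beta}(a+1,b+j-1)$. This law stochastically dominates $\mathrm{Beta}(1,b+r)$, under which $\mathbb E[\varphi]=r/(b+2r)$. This proves (8).

Suppose that $\mathcal A$ holds and the estimates are accurate. Then $v/u^2\ge1.25$ and $v/u\le4.1\,\omega$. By (8), $a\le4$ and $b\ge K/4.1-2r\ge K/5$, so $\lambda\in G$.

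For $\lambda\notin G$, the event $\mathcal A$ therefore forces an inaccurate estimate. On $\mathcal A$, both $\hat u$ and $\hat v$ are at least $\omega^2/5$, and $|J|\ge N/4$. Fact 1 gives $Q_\lambda(\mathcal A)\le4e^{-c_1N\omega^2}$. ∎

## C Proof of Lemma 5

For $a,b>1$, put $\nu=a+b-2$ and $p=(a-1)/\nu$. Then

$$g_\lambda=P_\lambda e^{-V},\qquad\text{where }V(x)=\nu\,d(p,x)\text{ and }P_\lambda=\max g_\lambda.$$

Let $\rho=1+4/(1-z)$.

**Mass just above a given point.** We claim that, uniformly in $\lambda$ and $0<M\le y$,

$$\int_M^zg_\lambda\ge c\,e^{-(\rho-1)V(M)}.\tag{9}$$

The variance of $g_\lambda$ is at most $a/(a+b)^2$. Any density bounded by $P_\lambda$ has variance at least $1/(12P_\lambda^2)$. So the length $\ell=(z-y)\sqrt a/(a+b)$ satisfies $\ell P_\lambda\ge(z-y)/4$. Also $M+\ell\le z$.

Let $x\in(M,M+\ell)$. If $x\le p$, then $V(x)\le V(M)$. Otherwise write $x=M'+s$, where $M'=\max(M,p)$ and $0\le s\le\ell$. By Fact 4,

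$$(1-z)V(x)\le\frac{\nu(x-p)^2}x\le\frac{2\nu(M'-p)^2}{M'}+\frac{2\nu s^2}{p+s}\le4V(M)+2.$$

The last step uses $V(M')\le V(M)$ and $\nu s\le\sqrt a$, which gives

$$\frac{\nu s^2}{p+s}=\frac{(\nu s)^2}{a-1+\nu s}\le\frac a{a-1+\sqrt a}\le1.$$

Integrating $g_\lambda$ over $(M,M+\ell)$ proves (9).

**Rescaling.** Let $\lambda'=(1+(a-1)/\rho,\ 1+(b-1)/\rho)$. Then $g_{\lambda'}=P_{\lambda'}e^{-V/\rho}$. Since $V$ is convex and $V(p)=0$,

$$\frac1{P_{\lambda'}}=\int_0^1e^{-V(x)/\rho}\,dx\le\int_0^1e^{-V(p+(x-p)/\rho)}\,dx\le\frac\rho{P_\lambda}.$$

Combining this with (9), applied to $\lambda'$, we get

$$g_{\lambda'}(x)\ge\rho^{-1}g_\lambda(x)\,e^{(1-1/\rho)V(x)},\qquad\int_M^zg_{\lambda'}\ge c\,e^{-(1-1/\rho)V(M)}.$$

Now take $\theta_2,\dots,\theta_N\in(0,y]$, and let $M$ be their maximum. The exponential gain at the largest coordinate cancels the exponential loss in the integral. Since $V\ge0$ at the other coordinates,

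$$\prod_{i\ge2}g_\lambda(\theta_i)\le C\rho^{N-1}\prod_{i\ge2}g_{\lambda'}(\theta_i)\int_M^zg_{\lambda'}.$$

The density of $\Lambda$ at $\lambda$ is at most $C$ times its density at $\lambda'$, and $d\lambda=\rho^2d\lambda'$. Let $\pi$ be the joint prior density of the means. Integrating over $\lambda$ gives

$$\int_0^1\pi(\theta_1,\dots,\theta_N)\,d\theta_1\le C^N\int_M^z\pi(\theta_1,\dots,\theta_N)\,d\theta_1.$$

**Passing to the posterior.** By (6), the last inequality implies

$$\int_0^M\pi L_1\,d\theta_1\le C^N\max(1,X_{k_1})\int_M^z\pi L_1\,d\theta_1.$$

Multiply by $\prod_{i\ge2}L_i(\theta_i)$, integrate over $(0,y]^{N-1}$, and divide by the normalizing constant of the posterior. The region on the left contains every sample that leads to a type III play. Every sample in the region on the right leads to a play of arm 1. ∎

## D Proof of Lemma 6

For $\lambda\in[1,2]^2$ we have $g_\lambda(\theta)\ge\theta(1-\theta)$. So the normalizing constant of the posterior is at least

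$$\Lambda([1,2]^2)\prod_{i=1}^N\int_0^1\theta(1-\theta)L_i(\theta)\,d\theta.$$

By Fact 3, the $i$th integral is at least $L_i^*/(k_i+3)^2$. For $i\ge2$ we have $k_i\le U_t$.

**Part (a).** The unnormalized posterior mass of $\{\theta_1\le y\}$ is at most $e^{-k_1d(z,y)}\prod_iL_i^*$. Dividing by the normalizing constant proves the claim.

**Part (b).** We first show that the marginal prior density $\pi_1$ of the first mean is bounded. Fix $\theta$ and $\nu>0$. For $0<\alpha<\nu+1$, let $I(\alpha)$ be the distribution function of $\mathrm{Beta}(\alpha,\nu+1-\alpha)$ evaluated at $\theta$. Integration by parts gives

$$g_{(\alpha+1,\,\nu-\alpha+1)}(\theta)=(\nu+1)\big(I(\alpha)-I(\alpha+1)\big),\qquad0<\alpha<\nu.$$

The integral of the right side over $\alpha\in(0,\nu)$ is $(\nu+1)\big(\int_0^1I-\int_\nu^{\nu+1}I\big)\le\nu+1$. Since $\gamma>2$,

$$\pi_1(\theta)\le C\int_0^\infty(\nu+1)(\nu+2)^{-\gamma}\,d\nu\le C.$$

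The unnormalized posterior mass of $\{\theta_i>y\}$ is therefore at most

$$Ce^{-k_id(x_i,y)}\Big(\prod_{l\ge2}L_l^*\Big)\int_0^1L_1.$$

Divide by the normalizing constant, using the identity in Fact 3 for arm 1. This proves (b) with

$$Y=\sup_{j\ge0}\frac{(j+2)(j+3)}{(s_j+1)(j-s_j+1)}.$$

The $j$th term is always at most $2(j+3)$. It is at most a constant unless $|s_j-j\mu_1|>\frac j2\min(\mu_1,1-\mu_1)$, which has probability at most $2e^{-cj}$ by Hoeffding's inequality. Hence $\mathbb E[Y]\le C$. ∎
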